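\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gft}{\mathrm{GFT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\title{The Second Bit Matters:\\ Repeated Bilateral Trade with Affiliated Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeated bilateral trade with two posted prices and smooth valuations has minimax regret of order $T^{3/4}$. The rate is the same whether the learner sees the answers of both agents (two bits) or only whether they trade (one bit), and whether the valuations are i.i.d.\ or chosen by a smoothed adversary. We determine how far it can be improved when the valuations are affiliated, the standard form of positive dependence in auction theory. For i.i.d.\ valuations, we show that the minimax regret is $\widetilde\Theta(T^{5/7})$ under both kinds of feedback. We then let an adversary change the affiliated distribution in every round while keeping its unknown marginals fixed. With two bits the regret remains $\widetilde\Theta(T^{5/7})$, but with one bit we prove a lower bound of order $T^{3/4}$. Thus the two feedback models are separated by a power of $T$, even though two prices can be posted.
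\end{abstract}

\section{Introduction}

A platform that stands between a seller and a buyer would like them to trade whenever the buyer values the good more. \citet{MS83} showed that this cannot in general be achieved with truthful reports, voluntary participation and no subsidies. Posted prices satisfy these three constraints, and a line of work started by \citet{CCCFL21} asks how quickly good prices can be learned.

We use the model of \citet{CCCFL23}. In round $t$, a seller and a buyer hold private valuations $(S_t,B_t)\in[0,1]^2$. The learner offers a price $p$ to the seller and a price $q\ge p$ to the buyer, and earns the gain from trade\footnote{All our results also hold for the reward $(B_t-S_t)\,\I\{S_t\le p\le q\le B_t\}$. It is at least as large as ours and agrees with it when $p=q$. We prove the lower bounds for the larger reward and the upper bound for the smaller one.}
\[
\gft_t(p,q)=\bigl((B_t-q)+(p-S_t)\bigr)\,\I\{S_t\le p\le q\le B_t\}.
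\]
Since $\gft_t(p,q)\le\gft_t(p,p)$, the regret of an algorithm that posts the prices $(P_t,Q_t)$ is
\[
R_T=\max_{p\in[0,1]}\E\Bigl[\sum_{t=1}^T\gft_t(p,p)-\sum_{t=1}^T\gft_t(P_t,Q_t)\Bigr].
\]
The minimax regret of a class of adversaries is the infimum over algorithms of the supremum of $R_T$ over the class. A distribution on $[0,1]^2$ is \emph{$\sigma$-smooth} if it has a density bounded by $1/\sigma$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Learning protocol.} In each round $t=1,\dots,T$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The adversary, who knows the past, secretly selects a $\sigma$-smooth distribution, and $(S_t,B_t)$ is drawn from it.
\item The learner, using its past feedback and fresh randomness, posts $P_t\le Q_t$.
\item Under \textbf{two-bit feedback}, the learner sees $\I\{S_t\le P_t\}$ and $\I\{Q_t\le B_t\}$. Under \textbf{one-bit feedback}, it sees only their product.
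\end{enumerate}
\end{minipage}}
\end{center}

\citet[Theorems 3 and 4]{CCCFL23} prove an $\Omega(T^{3/4})$ lower bound for two bits and i.i.d.\ valuations, and an $\widetilde O(T^{3/4})$ upper bound for one bit and any $\sigma$-smooth adversary. They conclude that the second bit is of no help once two prices are allowed. Their lower bound needs correlation, since for independent i.i.d.\ valuations and two bits the rate is $T^{2/3}$ \citep{CCCFL21}. The correlation they use is irregular: as the seller's valuation grows, the buyer's tends first up and then down. When both valuations reflect the quality of the same good, one expects them to move together. There are two classical ways to express this \citep{Leh66,MW82}.

\begin{definition}
A distribution on $[0,1]^2$ is \emph{affiliated} if it has a density $f$ such that
\begin{equation}\label{eq:aff}
f(s,b)\,f(s',b')\ge f(s,b')\,f(s',b)\qquad\text{for all } s<s',\ b<b'.
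\end{equation}
We say that \emph{$B$ increases with $S$} if the conditional law of $B$ given $S=s$ is nondecreasing in first-order stochastic dominance as $s$ ranges over a set of probability one. A distribution is \emph{monotone} if $B$ increases with $S$ and $S$ increases with $B$.
\end{definition}

An adversary is affiliated (or monotone) if every distribution it selects is. It has \emph{stationary marginals} if all these distributions have the same seller marginal and the same buyer marginal, both fixed in advance and unknown to the learner. Such an adversary faces fixed populations of sellers and buyers and controls how they are paired. An i.i.d.\ adversary is a special case.

Affiliation is preserved by truncation, and monotonicity by mixing with fixed marginals.

\begin{observation}\label{obs}
(a) Under an affiliated distribution, the law of $B$ given $S=s$ and $B\ge\beta$ is stochastically nondecreasing in $s$ wherever it is defined, for every $\beta$. The same holds for the law of $S$ given $B=b$ and $S\le\alpha$, as a function of $b$. In particular, affiliated distributions are monotone.

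(b) If $B$ increases with $S$ under two distributions with the same seller marginal, then it does so under their average. The same holds with the agents exchanged.
\end{observation}

For (a), integrate \eqref{eq:aff} over $b\in[\beta,y)$ and $b'\in[y,1]$. This shows that the conditional odds of $B\ge y$ are nondecreasing in $s$, and the other statement is symmetric. For (b), the conditional law under the average is the average of the conditional laws.

\subsection{Overview of results}

We determine, up to logarithmic factors, all the minimax rates in Table~\ref{tab}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
$\sigma$-smooth adversary & Two-bit feedback & One-bit feedback\\ \hline
Affiliated, i.i.d. & $T^{5/7}$ (Thms.~\ref{thm:57}, \ref{thm:upper}) & $T^{5/7}$ (Thms.~\ref{thm:57}, \ref{thm:upper})\\ \hline
Affiliated, stationary marginals & $T^{5/7}$ (Thms.~\ref{thm:57}, \ref{thm:upper}) & $T^{3/4}$ (Thm.~\ref{thm:34})\\ \hline
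Monotone, i.i.d.\ or stationary marginals & $T^{5/7}$ (Thms.~\ref{thm:57}, \ref{thm:upper}) & $T^{3/4}$ (Thm.~\ref{thm:34})\\ \hline
Affiliated, arbitrary marginals & $T^{3/4}$ (Thm.~\ref{thm:needed}) & $T^{3/4}$ (Thm.~\ref{thm:34})\\ \hline
\end{tabular}
\caption{Minimax regret with two prices, for any fixed $\sigma\le 1/36$. The $T^{3/4}$ upper bounds are those of \citet{CCCFL23}.}
\label{tab}
\end{table}

\begin{itemize}
\item With a single price, the regret is linear even for i.i.d.\ affiliated valuations and two bits (Theorem~\ref{thm:single}). With two prices, it is $\Omega(T^{5/7})$ (Theorem~\ref{thm:57}).
\item With one bit, the regret is $\Omega(T^{3/4})$ against affiliated adversaries with stationary marginals, and also against i.i.d.\ monotone ones (Theorem~\ref{thm:34}). This is our main lower bound.
\item Our algorithm Chord-Exp3 has regret $O(T^{5/7}\ln^{2/7}T)$ with two bits against any adaptive monotone adversary with stationary marginals. It has the same guarantee with one bit against any i.i.d.\ affiliated adversary (Theorem~\ref{thm:upper}).
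\item The two-bit regret returns to $\Omega(T^{3/4})$ if only one marginal is stationary, or if only one of the two monotonicity conditions holds (Theorem~\ref{thm:needed}).
\end{itemize}

To our knowledge, the second and third rows are the first separation between the one-bit and two-bit regret exponents for gain from trade with two prices. \citet[Remark 3]{CJLZ25} and \citet{Jin26} note that the exponents coincide in every setting they survey, and treat the two models as one. An artificial separation could be obtained from a class designed to encode the optimal price in valuations that never trade. Our classes, by contrast, contain \emph{all} smooth distributions satisfying a standard dependence condition.

\subsection{Technical challenges and our techniques}

\paragraph{The exponent $5/7$.}
The marginals can be learned cheaply, by posting two nearby prices. Learning how the valuations are paired requires distant prices, which cost constant regret. Under monotonicity, the part of the gain from trade that depends on the pairing is a \emph{convex} function of the marginal distribution functions. A spike of width $1/K$ that leaves no trace in the marginals therefore typically has height only $\e\approx K^{-2}$. Locating it among $K$ candidates costs $K/\e^2$ and ignoring it costs $\e T$. These balance at $K\approx T^{1/7}$.

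\paragraph{Our one-bit lower bound.}
To recover $T^{3/4}$ we need spikes of height $1/K$. These are compatible with monotonicity if the seller's density falls by a constant factor across the spike, but such a fall reveals the location of the spike to a two-bit learner. We confine the fall to sellers whose buyers value the good less than they do. These pairs never trade, so the one-bit learner sees nothing. The remaining difficulty is to write the resulting distribution as the average of two affiliated ones with identical marginals.

\paragraph{The upper bound.}
We run exponential weights on $K^2$ prices but explore only $O(K)$ of them in a given round, and interpolate the others along chords. Convexity makes the interpolation optimistic. The adversary may move the curvature to wherever the learner is playing, so we recompute the interpolation points in each round from the learner's current distribution. This keeps the average bias at $O(K^{-2})$ without ever estimating the curvature.

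\subsection{Additional related works}

With a \emph{single} price and independent valuations, \citet[Section 8]{CCCFL21} already show that one bit is weaker than two. Under global budget balance, the rate is $T^{3/4}$ for correlated or adversarial valuations \citep{BCCF24,CJLZ25,LCM25} and $T^{2/3}$ for independent ones \citep{CJLZ25}, with either kind of feedback. The exponent $5/7$ occurs in a lower bound of \citet{BCCF24} for that model, which was later raised to $3/4$. For profit maximization, \citet{DDFS26} show that a smooth adversary has the same rate as an i.i.d.\ one. We know of no earlier regret analysis of bilateral trade under affiliation or monotonicity.

Our lower bounds follow the plan of \citet{CCCFL23}: a plateau in the gain from trade, a checkerboard perturbation, and a ``multi-apple tasting'' argument. We also use their device of simulating an i.i.d.\ mixture by a non-stationary adversary. Our algorithm builds on their Blind-Exp3 and on the one-bit estimators of \citet{CCCFL21} and \citet{AFF22}. Learning a local and a global part of the reward separately is the idea behind Scouting Bandits \citep{CCCFL21}, and \citet{CJLZ25} learn the local part from one-bit queries near the diagonal. Both rely on independence. Adaptive price grids appear in \citet{LCM25}. The $K^{-2}$ error of chord approximations is classical \citep{Rote92}. Optimistic estimators that depend on the current weights are used in bandit convex optimization \citep{BLE17}, and confidence sets for a stationary component are combined with adversarial rewards by \citet{JJLSY20}.

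\section{Warm-up: one-price setting}\label{sec:warm}

We first build the family of instances behind all our lower bounds, and then apply it to single prices. In Sections~\ref{sec:warm}--\ref{sec:34} and in the appendix, valuations and prices are multiplied by $6$.

\subsection{A family of instances}

Let $W=[2,3)$ and fix $\kappa\in\{0,1\}$. On $W$, define
\[
\theta_0(s)=\frac{1-\kappa}{2}\Bigl(s-\frac52\Bigr),\qquad
\varphi(b)=\frac{8-2b+\theta_0(b)+\kappa\,(5/2-b)}{b-3/2}.
\]
The numerator of $\varphi$ is $27/4-3b/2$ if $\kappa=0$ and $21/2-3b$ if $\kappa=1$. In both cases $\varphi$ is decreasing, with values in $[1,9]$.

An instance is specified by three functions $u,\theta,z$ on $W$ such that
\[
\tfrac12\le u\le\tfrac32,\qquad \textstyle\int_W u=1,\qquad |\theta|\le\tfrac12,\qquad 0\le z\le 33u.
\]
Put $c=\int_W u\theta\in[-\frac12,\frac12]$. Let $\rho=\rho[u,\theta,z]$ be the function on $[0,6]^2$ that is given by the following table and vanishes elsewhere:
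\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
\rho(s,b) & s\in[1,2) & s\in W & s\in[5,6]\\ \hline
b\in[4,5) & 0 & u(s)\bigl(1+\theta(s)\bigr) & 4-c\\
b\in[3,4) & 0 & u(s)\bigl(1-\theta(s)\bigr) & \frac12+c\\
b\in W & \varphi(b) & \kappa\,u(s) & 0\\
b\in[0,1) & 400-\int_W z & z(s) & 0
\end{array}
\]
Integrating over $s$ gives, from top to bottom, $5$, $\frac32$, $\varphi(b)+\kappa$ and $400$. Hence the buyer marginal and the total mass $\omega\in[407,417]$ depend only on $\kappa$. Integrating over $b$ gives, from left to right,
\begin{equation}\label{eq:seller}
400-\textstyle\int_W z+\int_W\varphi,\qquad (2+\kappa)\,u(s)+z(s),\qquad \frac92 .
\end{equation}
We identify $\rho$ with the distribution on $[0,1]^2$ of density $36\rho(6s,6b)/\omega$. It is $\frac1{36}$-smooth because $\rho\le400$.

\begin{claim}[Affiliation]\label{cl:aff}
The instance $\rho[u,\theta,z]$ is affiliated in each of these cases:
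\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] $\kappa=0$, $u=1$, $z=0$, and $\theta$ is nondecreasing;
\item[(ii)] $\kappa=1$, $\theta$ is constant, and $z/u$ is nonincreasing.
\end{itemize}
\end{claim}

\begin{proof}
Fix $s<s'$ and $b<b'$. We may assume that $\rho(s,b')\rho(s',b)>0$. If $s,s'$ lie in the same outer column, or $b,b'$ lie in the same row other than $W$, then \eqref{eq:aff} is an equality. Three cases remain.

Suppose $s,s'\in W$. In case (i), only the top two rows are nonzero, and $(1+\theta)/(1-\theta)$ is nondecreasing. In case (ii), divide the middle column by $u$, which does not affect \eqref{eq:aff}. Only the bottom entry $z/u$ then depends on the seller's valuation, and it is nonincreasing.

Suppose $s\in[1,2)$ and $s'\in W$. Positivity forces $b<b'<3$, and we must be in case (ii). If $b,b'\in W$, then \eqref{eq:aff} reads $\varphi(b)\ge\varphi(b')$. If $b<1$ and $b'\in W$, it follows from
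\[
\bigl(400-\textstyle\int_W z\bigr)u(s')\ge367\,u(s')\ge9\cdot33\,u(s')\ge\varphi(b')z(s').
\]

Suppose $s<5\le s'$. Positivity forces $s\in W$ and $b\ge3$, so $b\in[3,4)$ and $b'\in[4,5)$. Then $(1-\theta(s))(4-c)\ge\frac74>\frac32\ge(1+\theta(s))(\frac12+c)$.
\end{proof}

The \emph{base instance} is $\rho_0=\rho[1,\theta_0,0]$, which is affiliated for both values of $\kappa$. A \emph{perturbed instance} is one of the form $\rho[1,\theta_0+g,z]$ with $\int_W g=0$, so that $c=0$. For such an instance, let
\[
\Gamma(p)=\I\{p\in W\}\int_2^p g(s)\dd s,\qquad
\Phi(p,q)=\int_0^p\!\!\int_q^6(b-s)\,\rho(s,b)\dd b\dd s .
\]
The expected gain from trade of the prices $p\le q$ is at most $\Phi(p,q)/(6\omega)$, with equality if $p=q$.

\begin{claim}[Expected gain from trade]\label{cl:gain}
In a perturbed instance, for all $p\le q$,
\[
\Phi(p,q)\le\Phi(p,p)\le\Phi(2,2)+\Gamma(p),
\]
and the second inequality is an equality for $p\in W$. If moreover $p\in[\frac94,\frac{11}4]$ and $q\ge3$, then $\Phi(p,q)\le\Phi(p,p)-\frac3{16}$.
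\end{claim}

\begin{proof}
The first inequality is clear. Since $\Phi(p,p)=\iint(b-s)^+\bigl(\I\{s\le p\}-\I\{b<p\}\bigr)\rho$, this function of $p$ is absolutely continuous, with derivative
\[
\int_p^6(b-p)\,\rho(p,b)\dd b-\int_0^p(p-s)\,\rho(s,p)\dd s .
\]
The second integral vanishes for $p<2$ and the first vanishes for $p>3$. For $p\in W$, the derivative is
\[
\kappa\frac{(3-p)^2}2+8-2p+\theta_0(p)+g(p)-\varphi(p)\Bigl(p-\frac32\Bigr)-\kappa\frac{(p-2)^2}2=g(p).
\]
This gives the second inequality and its equality case. For the last statement, raising the buyer's price from $p$ to $q$ loses the trades in $[1,2)\times[\frac{11}4,3)$. This rectangle has area $\frac14$, and on it $\rho\ge1$ and $b-s\ge\frac34$.
\end{proof}

\begin{claim}[Feedback]\label{cl:feedback}
Fix prices $p\le q$ and let $\tau(q)=(1-|q-4|)^+$. In a perturbed instance with $z=0$, each of the four two-bit outcomes has a probability that differs from its value under $\rho_0$ by $\pm\Gamma(p)\tau(q)/\omega$. The law of the one-bit feedback does not depend on $z$.
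\end{claim}

\begin{proof}
If $z=0$, then $\rho-\rho_0=g(s)\bigl(\I_{[4,5)}(b)-\I_{[3,4)}(b)\bigr)$. Both factors have integral zero, and their integrals over $s\le p$ and over $b\ge q$ are $\Gamma(p)$ and $\tau(q)$. Changing $z$ only moves mass among points with $b<1\le s$, which never trade.
\end{proof}

\subsection{Posting a single price}

Independence makes a single price sufficient for sublinear regret with two bits \citep{CCCFL21}. Affiliation does not.

\begin{theorem}\label{thm:single}
Let $\sigma\le\frac1{36}$. Every single-price algorithm with two-bit feedback has $R_T\ge10^{-5}\,T$ against some i.i.d.\ affiliated $\sigma$-smooth adversary.
\end{theorem}

\begin{proof}
Take $\kappa=0$ and $z=0$, and consider the perturbations $g=-\theta_0$ and $g=\theta_0$. Both instances are affiliated by Claim~\ref{cl:aff}(i). Their functions $\Gamma$ are $\Gamma_*$ and $-\Gamma_*$, where $\Gamma_*(p)=(p-2)(3-p)/4$ on $W$. As $\Gamma_*(p)\tau(p)=0$ for all $p$, Claim~\ref{cl:feedback} shows that the posted prices have the same law in both instances. By Claim~\ref{cl:gain}, a price $p$ falls short of the maximum of $\Phi$ by at least $\frac1{16}-\Gamma_*(p)$ in the first and by at least $\Gamma_*(p)$ in the second. The two regrets thus sum to at least $T/(96\omega)$.
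\end{proof}

\section{A $T^{5/7}$ lower bound: two bits and two prices}\label{sec:57}

For an integer $K\ge4$, let $h=1/(4K)$. Partition $[\frac94,\frac{11}4)$ into the intervals
\[
J_k=[v_k-h,v_k+h),\qquad v_k=\tfrac94+(2k-1)h,\qquad k=1,\dots,K.
\]
The next lemma adapts the multi-apple tasting argument of \citet{CCCFL23} to our instances. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:spikes}
Fix $\kappa$ and $\e>0$. For $k=1,\dots,K$, let $\rho_k=\rho[1,\theta_0+g_k,z_k]$ be a perturbed instance such that $g_k$ vanishes outside $J_k$ and $0\le\Gamma_k\le\Gamma_k(v_k)=\e$. Assume either that the feedback is one-bit, or that it is two-bit and all the $z_k$ are zero. Then every algorithm has
\[
R_T\ge10^{-6}\min\{\e T,\ K/\e^2\}
\]
against at least one of the i.i.d.\ adversaries $\rho_0,\rho_1,\dots,\rho_K$.
\end{lemma}

\begin{theorem}\label{thm:57}
Let $\sigma\le\frac1{36}$. Every two-price algorithm with two-bit feedback has $R_T\ge10^{-10}\,T^{5/7}$ against some i.i.d.\ affiliated $\sigma$-smooth adversary. This holds even if the marginals are known.
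\end{theorem}

\begin{proof}
Take $\kappa=0$, $z_k=0$, and $g_k(s)=\frac12(v_k-s)\,\I\{s\in J_k\}$. The function $\theta_0+g_k$ equals the constant $\theta_0(v_k)$ on $J_k$ and equals $\theta_0$ elsewhere. It is nondecreasing, so $\rho_k$ is affiliated by Claim~\ref{cl:aff}(i). By \eqref{eq:seller}, all the instances have the same marginals.

Lemma~\ref{lem:spikes} applies with $\e=h^2/4=1/(64K^2)$. For $K=4\lceil T^{1/7}\rceil\le8T^{1/7}$, we have $\e T\ge T^{5/7}/4096$ and $K/\e^2\ge K^5\ge T^{5/7}$.
\end{proof}

\section{A $T^{3/4}$ lower bound: one bit and two prices}\label{sec:34}

We now prove our main lower bound. For the two classes below, the guarantee of Blind-Exp3 cannot be improved by any power of $T$ with one bit. Section~\ref{sec:upper} shows that it can with two.

\begin{theorem}\label{thm:34}
Let $\sigma\le\frac1{36}$. Every two-price algorithm with one-bit feedback has $R_T\ge10^{-9}\,T^{3/4}$
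\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] against some i.i.d.\ monotone $\sigma$-smooth adversary, and
\item[(b)] against some oblivious affiliated $\sigma$-smooth adversary with stationary marginals.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\kappa=1$, so that $\theta_0=0$, and let $K=4\lceil T^{1/4}\rceil\le8T^{1/4}$.

\medskip\noindent\textbf{Two affiliated distributions with the same marginals.}
For each $k\in\{1,\dots,K\}$, define step functions $\chi_k$ and $y_k$ on $W$ by the first two lines of the table below, and let $u_k^\pm=1\pm\chi_k/2$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cccc}
 & [2,v_k-h) & [v_k-h,v_k) & [v_k,v_k+h) & [v_k+h,3)\\ \hline
\chi_k & 0&1&-1&0\\
y_k & 36&18&6&4\\ \hline
y_k/u_k^+ & 36&12&12&4\\
y_k/u_k^- & 36&36&4&4
\end{array}
\]
Set
\[
z_k^\pm=y_k-3u_k^\pm,\qquad \rho_k^\pm=\rho\bigl[u_k^\pm,\ \pm\tfrac12,\ z_k^\pm\bigr].
\]
We have $\int_W u_k^\pm=1$. By the last two lines of the table, $z_k^\pm/u_k^\pm$ is nonincreasing with values in $[1,33]$. So both instances are well defined, and they are affiliated by Claim~\ref{cl:aff}(ii).

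They have the same buyer marginal, as do all instances with $\kappa=1$. They also have the same seller marginal by \eqref{eq:seller}, because $3u_k^\pm+z_k^\pm=y_k$ and $\int_W z_k^\pm=\int_W y_k-3$.

\medskip\noindent\textbf{Their average has a tall spike.}
Note that
\[
\tfrac12\bigl(u_k^++u_k^-\bigr)=1,\qquad
\tfrac12\bigl(\tfrac32u_k^++\tfrac12u_k^-\bigr)=1+\tfrac14\chi_k,\qquad
\tfrac12\bigl(\tfrac12u_k^++\tfrac32u_k^-\bigr)=1-\tfrac14\chi_k,
\]
and that the two instances have $c=\pm\frac12$. Comparing entries gives
\[
\rho_k:=\tfrac12\bigl(\rho_k^++\rho_k^-\bigr)=\rho\bigl[1,\ \tfrac14\chi_k,\ y_k-3\bigr].
\]
This is a perturbed instance with $g_k=\chi_k/4$, and $\Gamma_k$ is a tent on $J_k$ of height $\e=h/4=1/(16K)$. Here $\e T\ge T^{3/4}/128$ and $K/\e^2\ge T^{3/4}$. Since the feedback is one-bit, Lemma~\ref{lem:spikes} gives a $k\in\{0,\dots,K\}$ such that $R_T\ge10^{-9}\,T^{3/4}$ against the i.i.d.\ adversary $\rho_k$.

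\medskip\noindent\textbf{The two adversaries.}
If $k=0$, both statements follow because $\rho_0$ is affiliated. Let $k\ge1$. By Observation~\ref{obs}, $\rho_k$ is monotone, which proves (a).

For (b), associate with each $\xi\in\{+,-\}^T$ the oblivious adversary that selects $\rho_k^{\xi_t}$ in round $t$. Each of these adversaries is affiliated and has stationary marginals. If $\xi$ is uniformly random, the valuations are i.i.d.\ with law $\rho_k$, for which $v_k$ is an optimal price. The regret relative to the fixed price $v_k$ is therefore at least $10^{-9}\,T^{3/4}$ on average over $\xi$, and hence for some $\xi$.
\end{proof}

Removing the hidden mass $z$ gives a two-bit lower bound, at the cost of one of the assumptions.

\begin{theorem}\label{thm:needed}
Let $\sigma\le\frac1{36}$. Every two-price algorithm with two-bit feedback has $R_T\ge10^{-9}\,T^{3/4}$
\begin{itemize}\setlength{\itemsep}{0pt}
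\item[(a)] against some i.i.d.\ $\sigma$-smooth adversary under which $S$ increases with $B$, and
\item[(b)] against some oblivious affiliated $\sigma$-smooth adversary whose buyer marginal is stationary.
\end{itemize}
\end{theorem}

\begin{proof}
Repeat the previous proof with $z_k^\pm=0$. The instances $\rho_k^\pm$ are still affiliated and still have the same buyer marginal. Their average is $\rho[1,\chi_k/4,0]$, under which $S$ increases with $B$ by Observation~\ref{obs}. As $z_k=0$, Lemma~\ref{lem:spikes} now applies to two-bit feedback.
\end{proof}

\section{A $T^{5/7}$ upper bound}\label{sec:upper}

We return to valuations in $[0,1]$. One algorithm, Chord-Exp3, covers the following two settings.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(A)] Two-bit feedback, and an adaptive monotone $\sigma$-smooth adversary with stationary marginals.
\item[(B)] One-bit feedback, and an i.i.d.\ affiliated $\sigma$-smooth adversary.
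\end{itemize}
Let $M=1/\sigma$, let $K\ge2$ be a power of two, and let $\Lambda=\ln(4KT)$. We write $\Pb_t$ and $\E_t$ for conditioning on the past and on the distribution selected in round $t$. Put $V_t(p,q)=\Pb_t(S_t\le p,\,B_t\ge q)$. For $p\le q$,
\begin{equation}\label{eq:G}
G_t(p,q):=\E_t\bigl[\gft_t(p,q)\bigr]=\int_q^1V_t(p,y)\dd y+\int_0^pV_t(y,q)\dd y .
\end{equation}
In each argument, $V_t$ is $M$-Lipschitz and so $G_t$ is $2M$-Lipschitz. We write $G_t(p)=G_t(p,p)$.

\subsection{Convexity of the gain from trade}

Divide $[0,1)$ into $K$ \emph{blocks} of length $1/K$. For a block $[\alpha,\beta)$ and $x\in[\alpha,\beta]$, define
\[
A_t(x)=\int_\beta^1V_t(x,y)\dd y,\qquad
D_t(x)=\int_0^\alpha V_t(y,x)\dd y,\qquad
C_t=(\beta-\alpha)\,V_t(\alpha,\beta).
\]
The block will be clear from the context and is omitted from the notation.

Each of these quantities has an unbiased estimate in $[0,1]$ that uses one round and one bit. For $A_t(x)$, post $(x,y)$ with $y$ uniform in $[\beta,1]$ and multiply the trade bit by $1-\beta$. For $D_t(x)$, post $(y,x)$ with $y$ uniform in $[0,\alpha]$ and multiply by $\alpha$. For $C_t$, post $(\alpha,\beta)$ and multiply by $\beta-\alpha$.

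If $\alpha\le x\le x'\le\beta$, then $0\le V_t(x,x')-V_t(\alpha,\beta)\le M/K$. Using this in \eqref{eq:G} gives, for every $p$ in the block,
\begin{equation}\label{eq:decomp}
0\le G_t(p)-A_t(p)-D_t(p)-C_t\le M/K^2 .
\end{equation}

Next, define two functions on $[\alpha,\beta]$:
\[
\begin{array}{lll}
\text{in setting (A),} & X(x)=\Pb_t(S_t\le x), & Y(x)=\Pb_t(B_t\ge x);\\[2pt]
\text{in setting (B),} & X(x)=V_t(x,\beta), & Y(x)=V_t(\alpha,x).
\end{array}
\]
In both settings, $X$ is nondecreasing, $Y$ is nonincreasing, both are $M$-Lipschitz, and \emph{neither depends on $t$ or on the past}. The next lemma says that $A_t$ is convex in $X$ and $D_t$ is convex in $Y$, and that their total curvature over all blocks is bounded.

\begin{lemma}[Chords]\label{lem:chord}
In either setting and in every round $t$, there are nondecreasing functions $H,\bar H\colon[0,1]\to[0,1]$ with the following property. Let $I=[x_0,x_1)$ be contained in a block, let $p\in I$, and let $\lambda,\mu\in[0,1]$ satisfy
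\begin{equation}\label{eq:true}
X(p)=(1-\lambda)X(x_0)+\lambda X(x_1),\qquad Y(p)=\mu Y(x_0)+(1-\mu)Y(x_1).
\end{equation}
Then
\begin{align*}
0&\le(1-\lambda)A_t(x_0)+\lambda A_t(x_1)-A_t(p)\le M|I|\bigl(H(x_1)-H(x_0)\bigr),\\
0&\le\mu D_t(x_0)+(1-\mu)D_t(x_1)-D_t(p)\le M|I|\bigl(\bar H(x_1)-\bar H(x_0)\bigr).
\end{align*}
Moreover,
\begin{equation}\label{eq:slope}
0\le A_t(x_1)-A_t(x_0)\le X(x_1)-X(x_0),\qquad 0\le D_t(x_0)-D_t(x_1)\le Y(x_0)-Y(x_1).
\end{equation}
\end{lemma}

\begin{proof}
Let $[\alpha(s),\beta(s))$ be the block containing $s$. Define
\[
H(s)=\begin{cases}
\E_t\bigl[\max\{B_t,\beta(s)\}\mid S_t=s\bigr]&\text{in setting (A),}\\
\E_t\bigl[B_t\mid S_t=s,\ B_t\ge\beta(s)\bigr]&\text{in setting (B).}
\end{cases}
\]
In (A), we use this definition on the set of probability one where the conditional laws are ordered. In (B), we use it where the affiliated density $f$ has $\int_{\beta(s)}^1f(s,b)\dd b>0$ and $\int_0^1f(s,b)\dd b<\infty$. In both cases, $H$ is defined $\mathrm dX$-almost everywhere on each block.

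The function $H$ is nondecreasing on its domain. To pass from $s$ to $s'>s$, first change the conditioning value while keeping the threshold $\beta(s)$. The expectation does not decrease, by monotonicity in (A) and by Observation~\ref{obs}(a) in (B). Then raise the threshold to $\beta(s')$, which does not decrease it either. Extend $H$ to $[0,1]$ by $H(x)=\sup_{s\le x}H(s)$, where $s$ ranges over the domain and $\sup\emptyset=0$.

Since $A_t(x)=\E_t[(B_t-\beta)^+\I\{S_t\le x\}]$, for $\alpha\le x\le x'\le\beta$ we have
\[
A_t(x')-A_t(x)=\int_x^{x'}\bigl(H(s)-\beta\bigr)\dd X(s).
\]
The integrand lies in $[0,1]$ almost everywhere for $\mathrm dX$, which gives the first half of \eqref{eq:slope}.

Let $\Delta=X(x_1)-X(x_0)\le M|I|$. The intervals $[x_0,p]$ and $[p,x_1]$ have $\mathrm dX$-masses $\lambda\Delta$ and $(1-\lambda)\Delta$. The quantity to be bounded is
\[
\lambda\bigl(A_t(x_1)-A_t(p)\bigr)-(1-\lambda)\bigl(A_t(p)-A_t(x_0)\bigr).
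\]
It vanishes if either mass is zero. Otherwise it equals $\lambda(1-\lambda)\Delta\,(m_1-m_0)$, where $m_0$ and $m_1$ are the $\mathrm dX$-averages of $H$ over the two intervals. The bounds follow from $H(x_0)\le m_0\le m_1\le H(x_1)$.

The argument for $D_t(x)=\E_t[(\alpha-S_t)^+\I\{B_t\ge x\}]$ is symmetric. Take $\bar H(b)=\E_t[\min\{S_t,\alpha(b)\}\mid B_t=b]$ in (A) and $\bar H(b)=\E_t[S_t\mid B_t=b,\ S_t\le\alpha(b)]$ in (B). Then $\bar H$ is nondecreasing and $D_t(x)-D_t(x')=\int_x^{x'}(\alpha-\bar H)\dd(-Y)$.
\end{proof}

\subsection{The Chord-Exp3 algorithm}

The algorithm keeps a distribution $\pi_t$ on the grid $\mathcal G=\{i/K^2:0\le i<K^2\}$. It has three components.

\paragraph{Cells.}
In round $t$, start from the blocks and keep halving any interval $I$ with $|I|\,\pi_t(I)>K^{-2}$. Let $\mathcal P_t$ be the resulting partition of $[0,1)$ into half-open \emph{cells}. Intervals of length $K^{-2}$ are never halved, so all endpoints are multiples of $K^{-2}$. An interval of length $2^{-j}/K$ is halved only if its mass exceeds $2^j/K$, which can happen for at most $K/2^j$ such intervals. Summing over $j\ge0$ bounds the number of halvings by $2K$. Thus
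\begin{equation}\label{eq:cells}
|\mathcal P_t|\le3K,\qquad |I|\,\pi_t(I)\le K^{-2}\quad\text{for all }I\in\mathcal P_t .
\end{equation}

\paragraph{Probes.}
For each block $[\alpha,\beta)$ and each multiple $x$ of $K^{-2}$ in $[\alpha,\beta]$, there are two \emph{probes}. The seller probe posts $(x,\beta)$ and the buyer probe posts $(\alpha,x)$. In setting (A), a probe records the answer of its own agent. In setting (B), it records the trade bit. Either way, the recorded bit has conditional mean $X(x)$ for a seller probe and $Y(x)$ for a buyer probe.

There are $2K(K+1)\le4K^2$ probes. Let $\widehat X_t(x)$ and $\widehat Y_t(x)$ be their empirical means before round $t$, initially zero. A probe $e$ that has been run $n$ times before round $t$ has \emph{width} $w_t(e)=\sqrt{2\Lambda/(n+1)}$.

\paragraph{Interpolation.}
Let $p\in\mathcal G$ lie in the cell $I=[x_0,x_1)$. The \emph{six probes of $p$} are the seller and buyer probes at $x_0$, $p$ and $x_1$ in the block of $p$, counted with multiplicity. Let $w_t^X(p)$ and $w_t^Y(p)$ be the total widths of the three seller probes and of the three buyer probes. Let $\hat\lambda$ and $\hat\mu$ be the \emph{largest} numbers in $[0,1]$ that satisfy, respectively,
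\begin{equation}\label{eq:feas}
\begin{aligned}
\bigl|(1-\hat\lambda)\widehat X_t(x_0)+\hat\lambda\widehat X_t(x_1)-\widehat X_t(p)\bigr|&\le w_t^X(p),\\
\bigl|\hat\mu\widehat Y_t(x_0)+(1-\hat\mu)\widehat Y_t(x_1)-\widehat Y_t(p)\bigr|&\le w_t^Y(p).
\end{aligned}
\end{equation}
If there is no such number, use $0$. Define
\[
a_t(p)=\bigl(1-\hat\lambda,\ \hat\lambda,\ \hat\mu,\ 1-\hat\mu,\ 1\bigr),\qquad
F_t(I)=\bigl(A_t(x_0),\ A_t(x_1),\ D_t(x_0),\ D_t(x_1),\ C_t\bigr).
\]
The \emph{surrogate reward} of $p$ is $\widetilde G_t(p)=\langle a_t(p),F_t(I)\rangle$. It lies in $[0,1]$, because $A_t\le1-\beta$, $D_t\le\alpha$ and $C_t\le\beta-\alpha$. The learner knows $a_t(p)$, and the unknown vector $F_t(I)$ is shared by all prices in the cell.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Chord-Exp3.} Set $\eta=\sqrt{2\Lambda/(15K^3T)}$. In each round $t$:
\begin{enumerate}\setlength{\itemsep}{0pt}
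\item Let $\pi_t(p)\propto\exp\bigl(\eta\sum_{t'<t}\widehat G_{t'}(p)\bigr)$. Compute $\mathcal P_t$ and the vectors $a_t(p)$.
\item Draw $p_t\sim\pi_t$, and draw $e_t$ uniformly among the six probes of $p_t$.
\item Independently of these draws, do exactly one of the following.
\begin{itemize}
\item \emph{Probing}, with probability $1/K$: run the probe $e_t$.
\item \emph{Exploration}, with probability $1/K^2$: draw $I\in\mathcal P_t$ and $j\in\{1,\dots,5\}$ uniformly, and obtain the one-bit estimate $Z$ of the $j$-th entry of $F_t(I)$. Set $\widehat G_t(p)=5K^2|\mathcal P_t|\,a_{t,j}(p)\,Z$ for all $p\in I\cap\mathcal G$.
\item \emph{Exploitation}, otherwise: post $(p_t,p_t)$.
\end{itemize}
\item Set to zero every $\widehat G_t(p)$ that was not assigned above.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:upper}
Let $\sigma\in(0,1]$. In both settings (A) and (B), Chord-Exp3 satisfies
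\[
R_T\le\frac{12\,T}{\sigma K^2}+80\sqrt{K^3T\ln(4KT)}+1 .
\]
In particular, if $T\ge2$ and $K$ is the least power of two that is at least $\max\{2,(T/\ln T)^{1/7}\}$, then $R_T=O\bigl(\sigma^{-1}T^{5/7}\ln^{2/7}T\bigr)$.
\end{theorem}

\begin{proof}
We may assume that $30K^3\Lambda\le T$, as otherwise the bound exceeds $T$. For a function $\psi$ on $\mathcal G$, write $\langle\pi_t,\psi\rangle$ for its mean under $\pi_t$.

\medskip\noindent\textbf{Confidence intervals.}
Whenever a probe is run, its bit has the same conditional mean given everything that came before. The successive bits of a probe are therefore i.i.d. Let $\mathcal E$ be the event that, in every round, the empirical mean of every probe is within its width of the true mean. The width is at least $1$ before the first run, and at least $\sqrt{\Lambda/n}$ after $n\ge1$ runs. Hoeffding's inequality and a union bound over probes and sample sizes give
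\[
\Pb(\mathcal E^c)\le4K^2\cdot T\cdot2e^{-2\Lambda}=\frac1{2T}.
\]

\noindent\textbf{Bias of the surrogate.}
Assume $\mathcal E$. Fix $t$ and a price $p\in\mathcal G$ in the cell $I=[x_0,x_1)$, and take $\lambda,\mu$ as in \eqref{eq:true}. They satisfy the constraints \eqref{eq:feas}, so $\hat\lambda\ge\lambda$ and $\hat\mu\ge\mu$. By \eqref{eq:slope}, \eqref{eq:true} and \eqref{eq:feas},
\begin{align*}
0\le(\hat\lambda-\lambda)\bigl(A_t(x_1)-A_t(x_0)\bigr)
&\le(\hat\lambda-\lambda)\bigl(X(x_1)-X(x_0)\bigr)\\
&=(1-\hat\lambda)X(x_0)+\hat\lambda X(x_1)-X(p)\le2w_t^X(p).
\end{align*}
In the same way, $0\le(\hat\mu-\mu)(D_t(x_0)-D_t(x_1))\le2w_t^Y(p)$. Let $\nu_t(I)$ be the increment of $H+\bar H$ from $x_0$ to $x_1$, so that $\sum_{I\in\mathcal P_t}\nu_t(I)\le2$. Lemma~\ref{lem:chord} and \eqref{eq:decomp} now give
\[
-\frac M{K^2}\le\widetilde G_t(p)-G_t(p)\le M|I|\,\nu_t(I)+2w_t^X(p)+2w_t^Y(p).
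\]
Apply the lower bound to an arbitrary $p^*\in\mathcal G$, and average the upper bound under $\pi_t$. By \eqref{eq:cells}, $\sum_I\pi_t(I)|I|\,\nu_t(I)\le2/K^2$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:bias}
G_t(p^*)-\langle\pi_t,G_t\rangle\le\widetilde G_t(p^*)-\langle\pi_t,\widetilde G_t\rangle+\frac{3M}{K^2}+2\langle\pi_t,w_t^X+w_t^Y\rangle .
\end{equation}
Outside $\mathcal E$, the same inequality holds after adding $2$ to the right-hand side. Over all rounds, this adds at most $1$ in expectation.

\medskip\noindent\textbf{Sum of the widths.}
By the choice of $e_t$, and since the decision to probe is independent of it,
\[
\langle\pi_t,w_t^X+w_t^Y\rangle=6\,\E_t\bigl[w_t(e_t)\bigr]=6K\,\E_t\bigl[\I\{\text{round $t$ probes}\}\,w_t(e_t)\bigr].
\]
If the probe $e$ is run $N_e$ times in total, its widths at those times sum to at most $2\sqrt{2\Lambda N_e}$. Also, $\sum_e\E[N_e]=T/K$. The Cauchy--Schwarz and Jensen inequalities yield
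\begin{equation}\label{eq:widths}
\E\sum_{t=1}^T\langle\pi_t,w_t^X+w_t^Y\rangle\le12K\sqrt{2\Lambda\cdot4K^2\cdot T/K}=12\sqrt{8K^3T\Lambda}.
\end{equation}

\noindent\textbf{Exponential weights.}
Each pair $(I,j)$ is explored with probability $1/(5K^2|\mathcal P_t|)$, so $\E_t[\widehat G_t(p)]=\widetilde G_t(p)$. By \eqref{eq:cells}, $0\le\widehat G_t\le15K^3$. It follows that $\E_t[\widehat G_t(p)^2]\le15K^3$, and that $\eta\widehat G_t\le1$ by our assumption on $T$. From $e^x\le1+x+x^2$ for $x\le1$ we get, for every realization,
\[
\eta\sum_t\widehat G_t(p^*)-\ln K^2\le\sum_t\ln\bigl\langle\pi_t,e^{\eta\widehat G_t}\bigr\rangle
\le\eta\sum_t\langle\pi_t,\widehat G_t\rangle+\eta^2\sum_t\langle\pi_t,\widehat G_t^{\,2}\rangle .
\]
Taking expectations,
\begin{equation}\label{eq:hedge}
\E\sum_{t=1}^T\Bigl(\widetilde G_t(p^*)-\langle\pi_t,\widetilde G_t\rangle\Bigr)\le\frac{2\Lambda}\eta+15\eta K^3T=2\sqrt{30K^3T\Lambda}.
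\end{equation}

\noindent\textbf{Cost of probing, exploration and discretization.}
In a probing round, both prices are within $1/K$ of $p_t$, so the expected reward is at least $G_t(p_t)-4M/K$. An exploration round loses at most $1$. Therefore
\[
\E_t\bigl[\gft_t(P_t,Q_t)\bigr]\ge\langle\pi_t,G_t\rangle-\frac1K\cdot\frac{4M}K-\frac1{K^2}\ge\langle\pi_t,G_t\rangle-\frac{5M}{K^2}.
\]
Finally, choose $p^*\in\mathcal G$ within $K^{-2}$ of the best fixed price, which loses at most $4M/K^2$ per round. Combining these two bounds with \eqref{eq:bias}--\eqref{eq:hedge},
\[
R_T\le\frac{(3+5+4)MT}{K^2}+\bigl(24\sqrt8+2\sqrt{30}\bigr)\sqrt{K^3T\Lambda}+1,
\]
and $24\sqrt8+2\sqrt{30}<80$.
\end{proof}

The tuning does not require knowledge of $\sigma$. Note also that in setting (A) the second bit is used only in probing rounds. If the marginals are known, the algorithm can use the exact values of $X$ and $Y$ with zero widths, and the same proof gives the same bound with one bit. The gap between Theorems~\ref{thm:34} and~\ref{thm:upper} is therefore due entirely to the information that the second bit carries about the marginals.

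\section{Conclusions and open problems}

Affiliation lowers the $T^{3/4}$ regret of smooth bilateral trade to $T^{5/7}$, and no further. With two bits, the improvement extends to all monotone distributions and to an adversary who controls how fixed populations are paired. With one bit, it is lost under either extension. Under positive dependence, it therefore pays to record which agent declined.

We leave three questions open. The first is whether the factor $\ln^{2/7}T$ is needed. The second concerns negative dependence, where the argument that makes chords optimistic no longer applies. The third is how the two-bit rate moves from $T^{5/7}$ to $T^{3/4}$ as the marginals of an affiliated adversary are allowed to drift.

\appendix
\section{Missing proof from Section~\ref{sec:57}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:spikes}]
Fix an algorithm. Let $\Pb^k$ be the law of its prices and feedback against the i.i.d.\ adversary $\rho_k$, and let $\E^k$ and $R_T^k$ be the corresponding expectation and regret. Let $N_k$ count the rounds with $(P_t,Q_t)\in J_k\times(3,5)$, and let $T_k$ count those with $P_t\in J_k$. By Claim~\ref{cl:gain},
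\begin{equation}\label{eq:costs}
6\omega R_T^0\ge\frac3{16}\sum_{k=1}^K\E^0[N_k],\qquad
6\omega R_T^k\ge\e\bigl(T-\E^k[T_k]\bigr)\quad\text{for }k\ge1.
\end{equation}

We now bound the information gained in one round. Suppose first that the feedback is two-bit and $z_k=0$. By Claim~\ref{cl:feedback}, the feedback at $(p,q)$ has the same law under $\rho_0$ and $\rho_k$ unless $(p,q)\in J_k\times(3,5)$. In that case, each of the four quadrants with corner $(p,q)$ meets $W\times[3,5)$ in a rectangle of width at least $\frac14$ and height at least $\tau(q)$, on which $\rho_k\ge\frac12$. So each outcome has probability at least $\tau(q)/(8\omega)$ under $\rho_k$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence, the divergence of the feedback law under $\rho_0$ from that under $\rho_k$ is at most
\[
4\cdot\frac{\bigl(\e\tau(q)/\omega\bigr)^2}{\tau(q)/(8\omega)}=\frac{32\,\e^2\tau(q)}\omega\le\e^2 .
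\]
For one-bit feedback, Claim~\ref{cl:feedback} lets us replace $z_k$ by $0$ without changing the law of the feedback. The same conclusions then hold by data processing.

In both cases, the chain rule gives $\mathrm{KL}(\Pb^0,\Pb^k)\le\e^2\,\E^0[N_k]$. By Pinsker's inequality,
\[
\E^k[T_k]\le\E^0[T_k]+T\e\sqrt{\E^0[N_k]/2}.
\]
If $\sum_k\E^0[N_k]\ge K/(8\e^2)$, then \eqref{eq:costs} gives $6\omega R_T^0\ge3K/(128\e^2)$. Otherwise, Jensen's inequality, $\sum_kT_k\le T$ and $K\ge4$ give
\[
\frac1K\sum_{k=1}^K\E^k[T_k]\le\frac TK+\frac T4\le\frac T2,
\]
so that $6\omega R_T^k\ge\e T/2$ for some $k\ge1$. The lemma follows from $\omega\le417$.
\end{proof}

\end{document}
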